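\documentclass[12pt]{article}
\usepackage[left=0.85in,right=0.85in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\bf A Likelihood Proof of the Recovery Rate\\ for Causality-Encoded Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A causality-encoded diffusion model generates each node of a known directed acyclic graph from a diffusion conditioned on its parents. Chen, Shen and Pan showed that its total variation error is of order $n^{-\beta/(q+2\beta)}$ up to logarithms, where $\beta$ is the smoothness and $q$ is the largest combined dimension of a node and its parents. We give a short, self-contained proof for the same estimator, with a smaller logarithmic factor. The denoising loss is an averaged negative log-likelihood on path space, so Jensen's inequality and a union bound control the sampler without any bound on the error of the fitted score. For the approximation step, we replace the smooth factor of each conditional density by a trigonometric polynomial. The resulting score is given at all times by one explicit formula, which a ReLU network evaluates. The only substantial results quoted are time reversal, Girsanov's theorem and ReLU multiplication.
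\end{abstract}

\section{Introduction}

Diffusion models \citep{sohl2015,ho2020,song2021} estimate a distribution by learning the drift that reverses a noising process. When the variables obey a known directed acyclic graph (DAG), one such model can be fitted at each node, conditionally on its parents. Chen, Shen and Pan \citep{chen2026} call this a causality-encoded diffusion model (CEDM). Their main result \citep[Theorem~1]{chen2026} bounds its expected total variation error by
\begin{equation}\label{eq:source}
\mathcal{O}\Bigl(n^{-\frac{\beta}{q+2\beta}}\log^{\max(\frac{19}{2},\frac{\beta+3}{2})}n\Bigr),
\end{equation}
in which a local dimension $q$ takes the place of the ambient one. Their argument follows the scheme of Oko et al.\ \citep{oko2023} and its conditional version by Fu et al.\ \citep{fu2024}. In this scheme one approximates the true score by a network, bounds the mean squared error of the fitted score, and passes to the sampler by Girsanov's theorem, as in \citep{chen2023}. The first two steps account for most of the work.

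For the approximation step, Oko et al.\ use diffused B-splines. Fu et al.\ use diffused local Taylor polynomials, with separate approximations of the noised density and its gradient. Constructions for factorisable densities on a cube appear in \citep{kwon2025,fan2025}. Two other approaches are closest to ours. Gao and Jiao \citep[Proposition~3.1]{gao2026} bound the integrated distance between two scores by the Kullback--Leibler divergence of the initial densities. They apply this to a piecewise polynomial density on a cube, and then need different network constructions at small and large noise. Holk et al.\ \citep{holk2024} truncate an eigenfunction expansion for reflected diffusions, approximate the result by networks at finitely many times, and interpolate. Fourier expansions are also used on the torus, without networks, by Miyatake \citep{miyatake2026}. We combine the divergence comparison with spectral truncation, after splitting off a Gaussian factor as in \citep{fu2024}.

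The estimation step usually rests on a Bernstein-type inequality, and hence on a variance bound for the excess denoising loss. This point is delicate: Yakovlev and Puchkin \citep{yakovlev2025} found a gap in the original bound of \citep{oko2023}. Valid arguments are given there, in \citep{holk2024}, and in the streamlined treatment of St\'ephanovitch et al.\ \citep{stephanovitch2025}. All of them bound the error of the fitted score. We use instead the known interpretation of the denoising loss as a variational likelihood bound \citep{sohl2015,songml2021,huang2021}. It makes available the exponential-moment argument for likelihood estimators of Barron and Cover \citep{barron1991} and Zhang \citep{zhang2006}. Latent variables are handled in a related way in variational Bayes \citep{yang2020}.

Put together, these ideas give the following.
\begin{enumerate}[(a)]
\item \textbf{Approximation.} One closed formula serves for the whole time interval. There are no local pieces to join and no integrals for the network to approximate.
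\item \textbf{Estimation.} An oracle inequality is proved directly for the sampler. It needs no variance bound, no Bernstein inequality and no truncation of the data or the loss.
\item \textbf{Recovery rate.} We obtain \eqref{eq:source} for the estimator of \citep{chen2026}, with the power of the logarithm lowered to $\max(17,\beta)/2$. Smaller networks give $\max(5,\beta)/2$.
\end{enumerate}

Section~2 describes the model and states the approximation and estimation bounds. Section~3 states the theorem, and Section~4 discusses the scope of the argument. Complete proofs are in the Supplementary Materials that follow.

\section{Causality-encoded diffusion models}

Consider a DAG on $\{1,\dots,p\}$, numbered in a topological order. Node $j$ carries a vector $X_j\in\R^{d_j}$, and the joint density is $p_0=\prod_j p_0(x_j\mid x_{\pa(j)})$. Put $r_j=\sum_{k\in\pa(j)}d_k$ and $q=\max_j(d_j+r_j)$. We observe $n$ independent draws from $p_0$. For a smoothness index $\beta>1$, set
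\begin{equation}\label{eq:tuning}
\varepsilon_n=n^{-\frac{\beta}{q+2\beta}},\qquad N=n^{\frac{q}{q+2\beta}},\qquad
t_0=n^{-\frac{4\beta}{q+2\beta}-1},\qquad T=\frac{4\beta}{q+2\beta}\log n .
\end{equation}
The last three are the choices of \citep{chen2026}. Note that $N^{-\beta/q}=\sqrt{N/n}=\varepsilon_n$, $t_0\ge n^{-3}$ and $e^T\le n^2$.

Most of the analysis concerns a single node $j$, for which we abbreviate $(X,Y)=(X_j,X_{\pa(j)})$ and $(m,r)=(d_j,r_j)$. At a root, $Y$ is absent.

\subsection{The diffusion process and its path law}

\paragraph{Forward and reverse processes.}
The forward process in $\R^m$ is $\dd X(t)=-\frac12X(t)\,\dd t+\dd\boldsymbol W(t)$. Thus $X(t)$ has the law of $\alpha_tX(0)+\sigma_t\xi$, where $\alpha_t=e^{-t/2}$, $\sigma_t^2=1-e^{-t}$ and $\xi$ is an independent standard normal vector. If $X(0)\sim\mu$, let $\mu_t$ be the density of $X(t)$ and let $P^\mu$ be the law of the reversed path $(X(T-u))_{0\le u\le T-t_0}$. Writing $P^x$ when $\mu$ is the point mass at $x$, we have $P^\mu=\int P^x\mu(\dd x)$.

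Call $s:\R^m\times[t_0,T]\to\R^m$ \emph{admissible} if it is locally Lipschitz and has at most linear growth. Let $\mathsf P[\nu,s]$ be the path law of
\begin{equation}\label{eq:reverse}
\dd Z(u)=\bigl[\tfrac12Z(u)+s(Z(u),T-u)\bigr]\dd u+\dd\overline{\boldsymbol W}(u),\qquad Z(0)\sim\nu,\quad 0\le u\le T-t_0 .
\end{equation}
We use two classical facts, for initial laws with finite second moments. By time reversal \citep{anderson1982,haussmann1986},
\begin{equation}\label{eq:reversal}
P^\mu=\mathsf P[\mu_T,\nabla\log\mu_t]\qquad\text{whenever the score $\nabla\log\mu_t$ is admissible.}
\end{equation}
By Girsanov's theorem for drifts of linear growth \citep[Theorem~3.5.1 and Corollary~3.5.16]{karatzas1991}, any admissible $s,s'$ satisfy
\begin{equation}\label{eq:girsanov}
\KL\bigl(\mathsf P[\nu,s]\,\|\,\mathsf P[\nu',s']\bigr)=\KL(\nu\,\|\,\nu')+\frac12\int_{t_0}^T\E_{\mathsf P[\nu,s]}\bigl\|(s-s')(Z(T-t),t)\bigr\|^2\dd t .
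\end{equation}

\paragraph{The nodewise sampler.}
Let $\varphi_v$ be the density of $\mathcal N(0,vI_m)$. For a parent value $y$ and a candidate score $s(x,y,t)$, the true and the generated path laws are
\[
P_y=P^{p_0(\cdot\mid y)},\qquad Q_{s,y}=\mathsf P[\varphi_1,s(\cdot,y,\cdot)].
\]
The CEDM sampler visits the nodes in order. At each node it draws a path from $Q_{s,y}$, with $y$ the parent values already generated, and keeps the endpoint. We measure the quality of $s$ by
\[
\mathcal D(s)=\E_Y\KL(P_Y\,\|\,Q_{s,Y}),\qquad \Delta(s)=\E_Y\TV(P_Y,Q_{s,Y}),
\]
where $Y$ has its law under $p_0$ and is independent of the data.

\subsection{Score networks and training}

The class $\F=\F(M_t,W,\kappa,L,K)$ consists of the ReLU networks $s:\R^{m+r+1}\to\R^m$ with $L$ affine layers, width at most $W$, and at most $K$ non-zero parameters, each at most $\kappa$ in absolute value, such that $\sup_{x,y}\|s(x,y,t)\|_\infty\le M_t$ for $t>0$. This class and the conditions below are those of \citep{chen2026}.

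\begin{definition}[H\"older ball]
A function $f$ belongs to $\mathcal H^\beta(\R^k,B)$ if
\[
\max_{|\mathbf v|<\lfloor\beta\rfloor}\sup_z|\partial^{\mathbf v}f(z)|+\max_{|\mathbf v|=\lfloor\beta\rfloor}\sup_{z\ne z'}\frac{|\partial^{\mathbf v}f(z)-\partial^{\mathbf v}f(z')|}{\|z-z'\|_\infty^{\beta-\lfloor\beta\rfloor}}<B .
\]
\end{definition}

\begin{assumption}\label{ass}
At every node, $p_0(x_j\mid x_{\pa(j)})=\exp(-C_{2,j}\|x_j\|^2)f_j(x_j,x_{\pa(j)})$, where $C_{2,j}>0$, $f_j\in\mathcal H^\beta(\R^{d_j+r_j},B)$ with $\beta>1$, and $f_j\ge C_{1,j}>0$.
\end{assumption}

Throughout, $n$ is sufficiently large, and $C$ denotes a constant that may change from line to line. Both $C$ and the threshold for $n$ depend only on the dimensions and the constants in Assumption~\ref{ass}. We allow any network sizes with
\begin{equation}\label{eq:size}
\begin{gathered}
W\ge AN,\qquad \kappa\ge An^2,\qquad L\ge A\log^2n,\qquad K\ge A(N\log^2n+L),\\
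M_t\ge A\sqrt{\log n}\ \ \text{for } t>0,\qquad M_t\le n^2\ \ \text{for } t\ge t_0,
\end{gathered}
\end{equation}
where $A\ge1$ is a large constant of the same kind, fixed in the proof of Proposition~\ref{prop:approx}. The sizes used in \citep{chen2026} are
\begin{equation}\label{eq:theirs}
M_t\asymp\frac{\sqrt{\log N}}{\sigma_t},\qquad W\asymp N\log^7N,\qquad \log\kappa\asymp\log^4N,\qquad L\asymp\log^4N,\qquad K\asymp N\log^9N,
\end{equation}
with constants chosen according to the model. They satisfy \eqref{eq:size} when the constant in $M_t$ is large enough, whatever the other four constants are.

\begin{proposition}\label{prop:approx}
Under Assumption~\ref{ass} and \eqref{eq:size}, some $\bar s\in\F$ satisfies $\mathcal D(\bar s)\le C\varepsilon_n^2\log^\beta n$.
\end{proposition}

The network $\bar s$ is built for the exact score of a nearby density. Data processing compares the two scores over all times at once, so the error of approximation has to be estimated only for the density at time zero.

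Training uses the denoising loss
\[
\ell_s(x,y)=\int_{t_0}^T\E_\xi\bigl\|s(\alpha_tx+\sigma_t\xi,y,t)+\xi/\sigma_t\bigr\|^2\dd t .
\]
Let $\widehat s$ be any measurable minimiser over $\F$ of $\sum_{i=1}^n\ell_s(X^{(i)},Y^{(i)})$, where $(X^{(i)},Y^{(i)})$ are the observed copies of $(X,Y)$. The objective of \citep{chen2026} is a constant multiple of the sum of these objectives over the nodes, minimised over a product class. It therefore defines the same estimator.

\begin{lemma}\label{lem:likelihood}
Under Assumption~\ref{ass}, for $s\in\F$ define
\[
\lambda_s(x,y)=\int\log\frac{\dd P_y}{\dd Q_{s,y}}\,\dd P^x .
\]
Then $\lambda_s-\frac12\ell_s$ is the same function for every $s$, and
\[
\E\lambda_s(X,Y)=\mathcal D(s),\qquad \E e^{-\lambda_s(X,Y)/2}\le e^{-\Delta(s)^2/2}.
\]
\end{lemma}

Thus $\widehat s$ minimises a sum of averaged log-likelihood ratios. The exponential moment in Lemma~\ref{lem:likelihood} does the work usually done by a variance bound and Bernstein's inequality.

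\begin{proposition}\label{prop:oracle}
Under Assumption~\ref{ass} and \eqref{eq:size},
\[
\E\Delta(\widehat s)\le\inf_{s\in\F}\sqrt{\mathcal D(s)}+C\sqrt{\frac{LK\log(\kappa W)}{n}} .
\]
\end{proposition}

\section{Theoretical guarantees}

Let $\widehat p_{t_0}$ be the joint law produced by the CEDM sampler with the fitted network at every node. Replacing the true conditional laws by the fitted ones, one node at a time, turns the two propositions into the recovery theorem.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and choose $t_0$, $T$ and $N$ by \eqref{eq:tuning}. For any network sizes satisfying \eqref{eq:size},
\begin{equation}\label{eq:main}
\E\,\TV(p_0,\widehat p_{t_0})\le C\Bigl(\varepsilon_n\log^{\beta/2}n+\sqrt{LK\log(\kappa W)/n}\Bigr).
\end{equation}
In particular, the sizes \eqref{eq:theirs} give
\[
\E\,\TV(p_0,\widehat p_{t_0})=\mathcal O\Bigl(n^{-\frac{\beta}{q+2\beta}}\log^{\max(\frac{17}{2},\frac{\beta}{2})}n\Bigr),
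\]
which implies \eqref{eq:source}. For the smallest sizes allowed by \eqref{eq:size}, $17/2$ may be replaced by $5/2$.
\end{theorem}

The statement in \citep{chen2026} also assumes a uniform bound on $\KL(p_0(\cdot\mid y)\,\|\,\varphi_1)$. That bound follows from Assumption~\ref{ass} and need not be imposed. The local dimension enters the proof through one count: a trigonometric polynomial of degree $\mathcal O(N^{1/q})$ in $m+r\le q$ variables has $\mathcal O(N)$ terms.

\section{Discussion}

The proof is short because the single identity \eqref{eq:girsanov} has several uses. With a point mass as the data law, it identifies the training loss. With two data densities, it reduces score approximation to density approximation. With two networks, it shows that rounding the parameters has little effect on the sampler.

The likelihood argument relies on the loss being integrated over time and noise with uniform weight in $t$, as it is in \citep{chen2026}. It gives no bound on the mean squared error of $\widehat s$. We therefore do not reprove Proposition~2 of \citep{chen2026}, or the results on interventions and edge testing, whose distribution-shift coefficient is defined through that error. The recovery theorem needs none of them.

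\appendix
\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{The Gaussian factor.}
Put $v=1/(2C_{2,j})$ and rescale $f_j$ so that $p_0(x\mid y)=\varphi_v(x)f(x,y)$, with $0<c_0\le f\le C$. The derivatives of $f$ of order $\lfloor\beta\rfloor$ are bounded too. Indeed, the mean value theorem bounds each of them at some point of every unit segment in a suitable coordinate direction, and the H\"older condition bounds its oscillation on that segment. Hence, with $k_\beta=\lceil\beta\rceil-1\ge1$,
\begin{equation}\label{eq:smooth}
\text{all derivatives of $f$ of order at most $k_\beta$ are bounded and $(\beta-k_\beta)$-H\"older.}
\end{equation}

If $X(0)\sim\varphi_v$, then $X(t)\sim\varphi_{v_t}$, and $X(0)$ given $X(t)=x$ is $\mathcal N(a_tx,\tau_tI_m)$, where
\[
v_t=1+(v-1)\alpha_t^2,\qquad a_t=v\alpha_t/v_t,\qquad \tau_t=v(1-\alpha_t^2)/v_t .
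\]
Here $v_t$ lies between $v$ and $1$, so $a_t$ and $\tau_t$ are bounded. By Bayes' formula, an initial density proportional to $\varphi_v\,g(\cdot,y)$ evolves, with the same normalising constant, into
\begin{equation}\label{eq:flow}
\varphi_{v_t}(x)\,g_t(x,y),\qquad\text{where}\quad g_t(x,y)=\E_\xi\, g(a_tx+\sqrt{\tau_t}\,\xi,y).
\end{equation}
Its score is $-x/v_t+\nabla_xg_t/g_t$, which is smooth in $(x,t)$ for $t>0$. If $c_0/2\le g\le C$ and $\|\nabla g\|\le C$, this score has norm at most $C(1+\|x\|)$ and so is admissible.

This applies to $g=f$, whose score we denote by $s^\star$. It also gives $c_0\varphi_{v_t}\le p_t(\cdot\mid y)\le C\varphi_{v_t}$. Since $p_0$ is at most a constant times a Gaussian density, $Y$ has Gaussian tails as well. From now on $X(0)=X$, and we fix $R=C\sqrt{\log n}\ge1$ such that
\begin{equation}\label{eq:tail}
\mathbb P\bigl(\|(X(t),Y)\|_\infty>R\bigr)\le n^{-4}\qquad\text{for all }t\ge0 .
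\end{equation}

\paragraph{Arithmetic with networks.}
We quote Yarotsky's multiplication network \citep{yarotsky2017}, in the form of \citep[Proposition~III.3]{elbrachter2021}. For $D\ge1$ and $0<\eta<1/2$, the product of two numbers in $[-D,D]$ is approximated within $\eta$ by a ReLU network of depth $\mathcal O(\log(D/\eta))$, whose width and weights are bounded by absolute constants.

The identity $u=\ReLU(u)-\ReLU(-u)$ carries a value through a layer with $\mathcal O(1)$ parameters. Inserted between networks, it composes them so that depths add, while the largest width and the total number of parameters grow by at most a constant factor. We identify $\mathbb C$ with $\R^2$.

\begin{lemma}\label{lem:arith}
Fix $b\ge2$. Each of the following maps is approximated uniformly within $n^{-b}$ by a ReLU network of depth $\mathcal O(\log^2n)$ with width and weights $\mathcal O(1)$, the constants depending only on $b$:
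\begin{enumerate}[(a)]
\item $(u,w)\mapsto uw$ on $[-n^b,n^b]^2$;
\item $u\mapsto1/u$ on $[1/b,b]$;
\item $z\mapsto e^z$ on $\{z\in\mathbb C:\operatorname{Re}z\le1,\ |z|\le n^b\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the quoted result. For the other two we use Newton's iteration and repeated squaring, each for $k=\lceil4b\log_2n\rceil$ steps.

For (b), iterate $\Phi(u,w)=(u,w(2-uw))$ from $w_0=1/b$. Then $1-uw_i=(1-u/b)^{2^i}$, so $0\le w_i\le b$ and $|w_k-1/u|\le b(1-b^{-2})^{2^k}$. For (c), iterate $\Phi(w)=w^2$ from $w_0=1+2^{-k}z$. Since $|\log(1+\zeta)-\zeta|\le|\zeta|^2$ for $|\zeta|\le1/2$, we have $w_i=\exp(2^{i-k}z+\theta_i)$ with $|\theta_i|\le n^{-2b}$ for $i\le k$. So $|w_i|\le e^2$ and $|w_k-e^z|\le Cn^{-2b}$.

In both cases a fixed polynomial map $\Phi$ is iterated inside a fixed ball, and the last iterate is within $n^{-b}/2$ of the target. Enlarge the radius by one, and let $\Lambda\ge2$ be a Lipschitz constant of $\Phi$ on the larger ball. Replace $\Phi$ there by a network with error $\eta=\Lambda^{-k}n^{-b}/2$, bounded width and depth $\mathcal O(\log n)$. The errors of the iterates obey $e_0=0$ and $e_{i+1}\le\Lambda e_i+\eta$. By induction $e_i\le(\Lambda^i-1)\eta\le n^{-b}/2$, and the computed iterates stay in the larger ball. The total depth is $\mathcal O(k\log n)$.
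\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}

Write $\|s\|_*^2=\int_{t_0}^T\E\|s(X(t),Y,t)\|^2\dd t$. By \eqref{eq:reversal} and \eqref{eq:girsanov}, every $s\in\F$ satisfies
\begin{equation}\label{eq:D}
\mathcal D(s)=\E_Y\KL(p_T(\cdot\mid Y)\,\|\,\varphi_1)+\tfrac12\|s-s^\star\|_*^2\le Ce^{-T}+\tfrac12\|s-s^\star\|_*^2 .
\end{equation}
The inequality follows from convexity of the divergence and the formula
\[
\KL\bigl(\mathcal N(\alpha_Tx,\sigma_T^2I_m)\,\|\,\varphi_1\bigr)=\tfrac12\bigl\{\alpha_T^2\|x\|^2+m(\sigma_T^2-1-\log\sigma_T^2)\bigr\}.
\]

\paragraph{Step 1: a trigonometric polynomial close to $f$.}
This is the usual construction behind Jackson's theorem. Fix a smooth even function $\chi:\R^{m+r}\to[0,1]$, equal to one on $[-1,1]^{m+r}$ and supported in $(-2,2)^{m+r}$. Let $F$ have period $4R$ in each coordinate, with
\[
F(z)=c_0+\chi(z/R)\,(f(z)-c_0)\qquad\text{on }[-2R,2R]^{m+r}.
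\]
Then $F\ge c_0$, and $F=f$ on $[-R,R]^{m+r}$. By the Leibniz rule $F$ satisfies \eqref{eq:smooth}, uniformly in $R\ge1$.

Let $\psi$ be the real Schwartz function with $\int\psi(u)e^{-\ii\omega^\top u}\dd u=\chi(\omega)$. Its integral is one and all its higher moments vanish. Put
\[
h=RN^{-1/q},\qquad g(z)=\int F(z-hu)\psi(u)\,\dd u .
\]
Taylor's theorem of order $k_\beta$ gives $\sup|g-F|\le Ch^\beta$. Hence $c_0/2\le g\le C$ for large $n$. Also $\|\nabla g\|\le C$, because $\nabla F$ is bounded. The convolution multiplies the Fourier coefficient of $F$ at $\omega\in\frac{\pi}{2R}\mathbb Z^{m+r}$ by $\chi(h\omega)$, which vanishes unless $\|\omega\|_\infty<2/h$. Therefore
\[
g(z)=\sum_{\omega\in\Omega}c_\omega e^{\ii\omega^\top z},\qquad |\Omega|\le C(R/h)^{m+r}\le CN,\qquad |c_\omega|\le C,\qquad \|\omega\|_\infty\le2n .
\]

\paragraph{Step 2: its score is close to $s^\star$.}
Let $\tilde p(\cdot\mid y)$ be the probability density proportional to $\varphi_v\,g(\cdot,y)$, and let $\tilde s$ be the score of its forward evolution. By Section~\ref{sec:prelim}, $\tilde s$ is admissible and $\|\tilde s(x,y,t)\|\le C(1+\|x\|)$. Equations \eqref{eq:reversal} and \eqref{eq:girsanov}, followed by data processing for the kernel $x\mapsto P^x$, give
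\[
\tfrac12\|s^\star-\tilde s\|_*^2\le\E_Y\KL\bigl(P_Y\,\|\,P^{\tilde p(\cdot\mid Y)}\bigr)\le\E_Y\KL\bigl(p_0(\cdot\mid Y)\,\|\,\tilde p(\cdot\mid Y)\bigr).
\]
Put $w=(g/f)(X,Y)$, which lies between two positive constants. The right side equals
\[
\E\log\E[w\mid Y]-\E\log w\le\E[w-1-\log w]\le C\,\E(w-1)^2 .
\]
By Step~1 and \eqref{eq:tail},
\begin{equation}\label{eq:surrogate}
\|s^\star-\tilde s\|_*^2\le C(h^{2\beta}+n^{-4})\le C\varepsilon_n^2\log^\beta n .
\end{equation}

\paragraph{Step 3: a network evaluates this score.}
Split $\omega=(\omega_1,\omega_2)\in\R^m\times\R^r$. Inserting the Gaussian characteristic function in \eqref{eq:flow} gives
\begin{equation}\label{eq:formula}
\tilde s(x,y,t)=-\frac{x}{v_t}+a_t\,\frac{\sum_{\omega\in\Omega}\ii\omega_1c_\omega e^{\zeta_\omega}}{\sum_{\omega\in\Omega}c_\omega e^{\zeta_\omega}},\qquad
\zeta_\omega=\ii\omega_1^\top a_tx+\ii\omega_2^\top y-\tfrac12\|\omega_1\|^2\tau_t .
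\end{equation}
Both sums are real, and the denominator is $g_t(x,y)\in[c_0/2,C]$. On $\mathcal Z=[-R,R]^{m+r}\times[t_0,T]$, evaluate \eqref{eq:formula} in this order:
\begin{enumerate}[(i)]
\item $\alpha_t=e^{-t/2}$, and from it $1/v_t$, $a_t$, $\tau_t$, $x/v_t$ and $a_tx$;
\item all the $\zeta_\omega$, which are linear in $(a_tx,y,\tau_t)$;
\item all the $e^{\zeta_\omega}$, in parallel;
\item the two sums, the reciprocal of the denominator, and finally $\tilde s$.
\end{enumerate}
This takes a fixed number $J$ of stages. Each stage either applies $\mathcal O(N)$ operations of Lemma~\ref{lem:arith} in parallel, or is an affine map with $\mathcal O(N)$ non-zero coefficients and absolute row sums $\mathcal O(n^2)$. Values needed later are carried along.

All exact intermediate values are $\mathcal O(n^2)$, all exponents have non-positive real part, and the two inverted quantities $v_t$ and $g_t$ lie between positive constants. Thus, within a fixed small distance of its exact input, each stage is $n^3$-Lipschitz in the maximum norm. For a large constant $b\ge3J+2$, its arguments there also lie in the domains of Lemma~\ref{lem:arith}. Replace every operation by its network. By induction the error after $l$ stages is at most $l\,n^{3l-b}$, so the final error on $\mathcal Z$ is at most $1/n$.

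Choose $M=CR$ so that $\|\tilde s\|_\infty\le M$ on $\mathcal Z$. Clip each output coordinate to $[-M,M]$ by $u\mapsto\ReLU(u+M)-\ReLU(u-M)-M$. This does not increase the error on $\mathcal Z$. The resulting network $\bar s$ has width $\mathcal O(N)$, depth $\mathcal O(\log^2n)$, and $\mathcal O(N\log^2n)$ non-zero parameters of size $\mathcal O(n^2)$. Padding it to depth $L$ costs $\mathcal O(L)$ further parameters. Hence $\bar s\in\F$ once $A$ in \eqref{eq:size} is large enough.

Outside $\mathcal Z$ we have $\|\bar s-\tilde s\|\le C(R+\|x\|)$. The Cauchy--Schwarz inequality and \eqref{eq:tail} therefore give
\[
\|\bar s-\tilde s\|_*^2\le CT\,(n^{-2}+R^2n^{-2})\le C/n .
\]
Since $e^{-T}$ and $1/n$ are at most $\varepsilon_n^2$, combining this with \eqref{eq:D} and \eqref{eq:surrogate} proves the proposition. \qed

\subsection{Proof of Lemma~\ref{lem:likelihood}}

The forward process started at $x$ has the admissible score $x'\mapsto-(x'-\alpha_tx)/\sigma_t^2$. So \eqref{eq:reversal} and \eqref{eq:girsanov} give
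\[
\KL(P^x\,\|\,Q_{s,y})=\KL\bigl(\mathcal N(\alpha_Tx,\sigma_T^2I_m)\,\|\,\varphi_1\bigr)+\tfrac12\ell_s(x,y).
\]
The same two formulas, with $c_0\varphi_{v_T}\le p_T(\cdot\mid y)\le C\varphi_{v_T}$, show that $\KL(P^x\,\|\,P_y)$ and $\KL(P_y\,\|\,Q_{s,y})$ are finite. Hence $P^x\ll P_y\ll Q_{s,y}$, the logarithms of the densities below are integrable, and
\[
\lambda_s(x,y)=\KL(P^x\,\|\,Q_{s,y})-\KL(P^x\,\|\,P_y).
\]
The last term does not involve $s$, which proves the first claim.

Put $\rho=\dd P_y/\dd Q_{s,y}$. Since $P_y=\int P^x\,p_0(x\mid y)\,\dd x$, Fubini's theorem and Jensen's inequality give
\begin{align*}
\E[\lambda_s(X,Y)\mid Y=y]&=\int\log\rho\,\dd P_y=\KL(P_y\,\|\,Q_{s,y}),\\
\E[e^{-\lambda_s(X,Y)/2}\mid Y=y]&\le\int\rho^{-1/2}\dd P_y=\int\rho^{1/2}\dd Q_{s,y}=:\mathcal A .
\end{align*}
Apply the Cauchy--Schwarz inequality to $|\rho-1|=|\sqrt\rho-1|(\sqrt\rho+1)$. This yields $\TV(P_y,Q_{s,y})^2\le1-\mathcal A^2$, so $\mathcal A\le1-\frac12\TV(P_y,Q_{s,y})^2$. Averaging over $Y$, we obtain $\E\lambda_s=\mathcal D(s)$ and $\E e^{-\lambda_s/2}\le1-\frac12\Delta(s)^2\le e^{-\Delta(s)^2/2}$. \qed

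\subsection{Proof of Proposition~\ref{prop:oracle}}

\paragraph{Step 1: rounding the parameters.}
We use the standard parameter count (see, for example, \citep{schmidt2020}), keeping track of the size of the input $z=(x,y,t)$. Take $W$ and $K$ to be integers, pad the hidden layers with zeros to width $W$, and put $D=\kappa(W+1)$. The output of layer $i$ has maximum norm at most $D^i(1+\|z\|)$. If two parameter vectors differ by at most $2\eta$ in each entry, the distances $e_i$ between their layer outputs satisfy
\[
e_i\le De_{i-1}+2\eta D^i(1+\|z\|),\qquad\text{so}\qquad e_L\le2L\eta D^L(1+\|z\|).
\]
Take $\eta=n^{-5}/(2LD^L)$, and round every parameter towards zero to a multiple of $\eta$. At most $\{LW(W+1)\cdot3\kappa/\eta\}^K$ vectors result. For each vector that occurs, keep one member of $\F$ that rounds to it. This gives a deterministic set $\F_0\subset\F$ in which every $s\in\F$ has a representative $s'$, with
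\begin{equation}\label{eq:net}
\log|\F_0|\le CLK\log(\kappa W),\qquad \|s(z)-s'(z)\|_\infty\le n^{-5}(1+\|z\|)\quad\text{for all }z .
\end{equation}
The first bound uses $\kappa\ge n$.

Rounding has little effect on the loss. On $[t_0,T]$, both $M_t$ and $1/\sigma_t$ are at most $n^2$. Factoring the difference of squares in $\ell_s-\ell_{s'}$ gives
\begin{equation}\label{eq:roundloss}
|\ell_s(x,y)-\ell_{s'}(x,y)|\le Cn^{-3}T\,(T+\|x\|+\|y\|)\le Cn^{-1}(1+\|x\|+\|y\|).
\end{equation}
It also has little effect on the sampler. Under $Q_{s,y}$, equation \eqref{eq:reverse} reads
\[
e^{-u/2}Z(u)=Z(0)+\int_0^ue^{-w/2}\bigl\{s(Z(w),y,T-w)\,\dd w+\dd\overline{\boldsymbol W}(w)\bigr\},
\]
so $\E\|Z(u)\|^2\le Ce^Tn^4\le Cn^6$. By \eqref{eq:girsanov} and \eqref{eq:net}, $\KL(Q_{s,y}\,\|\,Q_{s',y})\le Cn^{-10}T(n^6+\|y\|^2)$. Pinsker's inequality now gives
\begin{equation}\label{eq:roundtv}
|\Delta(s)-\Delta(s')|\le C/n .
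\end{equation}

\paragraph{Step 2: the union bound.}
Put $\widehat\lambda(s)=n^{-1}\sum_i\lambda_s(X^{(i)},Y^{(i)})$, and let $\widehat s\,'\in\F_0$ be the representative of $\widehat s$. By independence and Lemma~\ref{lem:likelihood},
\[
\E\exp\Bigl\{\frac n2\bigl[\Delta(\widehat s\,')^2-\widehat\lambda(\widehat s\,')\bigr]\Bigr\}\le\sum_{s\in\F_0}\E\exp\Bigl\{\frac n2\bigl[\Delta(s)^2-\widehat\lambda(s)\bigr]\Bigr\}\le|\F_0| .
\]
Jensen's inequality turns this into
\[
\E\Delta(\widehat s\,')^2\le\E\widehat\lambda(\widehat s\,')+\frac2n\log|\F_0| .
\]
By Lemma~\ref{lem:likelihood}, $\widehat s$ minimises $\widehat\lambda$ over $\F$. With \eqref{eq:roundloss}, this shows that for every fixed $s\in\F$,
\[
\E\widehat\lambda(\widehat s\,')\le\E\widehat\lambda(\widehat s)+C/n\le\E\widehat\lambda(s)+C/n=\mathcal D(s)+C/n .
\]
Combine the last two displays, take square roots, and apply \eqref{eq:net} and \eqref{eq:roundtv}. \qed

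\subsection{Proof of Theorem~\ref{thm}}

Fix a node $j$. Since $f$ is bounded and Lipschitz, \eqref{eq:flow} gives, for $t\le1$ and every $y$,
\begin{align*}
\int|p_t(x\mid y)-p_0(x\mid y)|\,\dd x&\le C\int|\varphi_{v_t}-\varphi_v|\,\dd x+\int\varphi_v\,|f_t-f|\,\dd x\\
&\le C\bigl(|v_t-v|+|a_t-1|+\sqrt{\tau_t}\bigr)\le C\sqrt t .
\end{align*}
The endpoint of $P_y$ has law $p_{t_0}(\cdot\mid y)$. Let $\widehat p_j(\cdot\mid y)$ be the law of the endpoint of $Q_{\widehat s,y}$, which is the fitted kernel at node $j$. Passing to endpoints cannot increase total variation, so
\begin{equation}\label{eq:node}
\E_Y\TV\bigl(p_0(\cdot\mid Y),\widehat p_j(\cdot\mid Y)\bigr)\le C\sqrt{t_0}+\Delta(\widehat s).
\end{equation}

Now let $\Pi_j$ be the joint law obtained by drawing nodes $1,\dots,j$ from the true kernels and the remaining nodes from the fitted ones. Then $\Pi_p=p_0$ and $\Pi_0=\widehat p_{t_0}$. The laws $\Pi_j$ and $\Pi_{j-1}$ use the same kernels except at node $j$, and under both the parents of that node have their true law. Hence $\TV(\Pi_j,\Pi_{j-1})$ is at most the left side of \eqref{eq:node}. Sum over $j$, take the expectation over the data, and apply Propositions~\ref{prop:approx} and~\ref{prop:oracle}. As $\sqrt{t_0}\le\varepsilon_n$, this proves \eqref{eq:main}.

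Finally, $LK\log(\kappa W)$ is $\mathcal O(N\log^{17}n)$ for the sizes \eqref{eq:theirs}, and $\mathcal O(N\log^5n)$ for the smallest sizes in \eqref{eq:size}. Since $N/n=\varepsilon_n^2$, both stated rates follow. \qed

\end{document}
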